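# Sharp Bounds for Better-Reply Dynamics with Bounded Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly plays against Nature and always chooses a better reply to the last $m$ periods. Zapechelnyuk (2008) gave a game in which every such rule has regret at least $1/32$ over those periods with probability at least $1/32$. We show that the failure occurs in every finite game without a weakly dominant action, and we determine its exact size. For payoffs in $[0,1]$ and large $m$, the worst-case regret that Nature can force is $1/2$ at recurring dates, $1-1/\sqrt2$ on average over time, and $1/4$ in every period. One stationary better-reply rule attains all three bounds. The same rule has regret $O(\sqrt{\ln m/m})$ over the entire history, which is optimal among better-reply rules up to the logarithmic factor.

*Key words:* better-reply dynamics; regret; bounded recall; reinforcement learning; maximum cut

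## 1. Introduction.

A decision maker, called Agent, chooses an action in each period, while Nature chooses a state. Agent's *regret* for an action is the amount by which playing it throughout the last $m$ periods would have raised his average payoff. An action with positive regret is a *better reply*. A *better-reply rule* uses only such actions whenever there are any. With perfect recall, some rules of this kind eliminate all regrets against every behavior of Nature (Hart and Mas-Colell [6]).

Zapechelnyuk [11] showed that this property is lost for finite $m$, however large. His proof uses one $2\times3$ game and gives the lower bound $1/32$. Schneider and Vodrahalli [10] later proved a lower bound of $1/18$ for a different class, the mean-based rules. Their bound concerns *long-run* regret, which is measured over the entire history.

We ask in which games better-reply rules fail, how large the failure is, and whether it carries over to long-run regret. The first answer is a characterization.

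*A game admits an asymptotically universally consistent family of better-reply rules if and only if Agent has a weakly dominant action.*

The second answer is our main result. Let payoffs lie in $[0,1]$, let $m\to\infty$, and take the worst case over finite games.

*Against every better-reply rule, Nature can force regret $1/2$ at recurring dates, regret $1-1/\sqrt2$ on average over time, and regret $1/4$ in every sufficiently late period. None of these constants can be increased.*

The lower bounds hold with probability one and from every initial history. In Zapechelnyuk's own game, the exact threshold for $\varepsilon$-universal consistency is $\varepsilon=1/2$.

The third answer is negative. The rule that attains the three constants is a stationary function of the last $m$ periods, and its long-run regret vanishes as $m$ grows. Hence the conclusion of [10] does not extend to better-reply rules.

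The source of regret is the one identified in [11]. An action that did badly at the start of the window is not a better reply, so Nature can let it do well while Agent is unable to play it. The bad periods then leave the window, and the good ones remain. We show that the regret obtainable in this way is an explicit function of Agent's own payoff sequence. Nature can dictate that sequence and collect this amount, and a suitable rule concedes essentially nothing more. The three constants solve three extremal problems for this function. The problem for the time average reduces to a maximum cut problem solved by Antoniuk and Reiher [1].

Without the better-reply restriction, bounded recall is compatible with small long-run regret (Lehrer and Solan [8], Schneider and Vodrahalli [10]). Those constructions restart a learning rule or average over restarts. Our rule combines three other known ideas: reinforcement in the manner of Cross [4], a small uniform addition to the weights as in Herbster and Warmuth [7] and Auer et al. [2], and restriction of the weights to the available actions as in Freund et al. [5]. Related regret bounds are given by Zimmert and Marinov [12] for linear updates, Nguyen and Mehta [9] for changing sets of available actions, and Braverman et al. [3] for sliding windows.

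## 2. Preliminaries.

A *game* consists of a finite set $A$ of $n$ actions, a finite set $\Omega$ of states, and a payoff function $u\colon A\times\Omega\to[0,1]$. A history is $h_t=((a_1,\omega_1),\dots,(a_t,\omega_t))$, and it may be empty. Behavior rules $p$ of Agent and $q$ of Nature map histories to $\Delta(A)$ and $\Delta(\Omega)$. Given $h_t$, the action $a_{t+1}$ and the state $\omega_{t+1}$ are drawn independently from $p_{t+1}=p(h_t)$ and $q(h_t)$. Play starts from an initial history $h_{t_0}$.

We write $(s,t]$ for the periods $s+1,\dots,t$. Fix the length of recall $m$ and put

$$c_t=u(a_t,\omega_t),\qquad v_t(a)=u(a,\omega_t)-c_t,\qquad V_t(a)=\sum_{i\in(t-m,t],\ i\ge1}v_i(a).$$

The *regret for $a$* is $R^m_t(a)=[V_t(a)]^+/\min\{t,m\}$. Agent's *regret at $t$* and his *long-run regret* are

$$\rho_t=\max_{a\in A}R_t^m(a),\qquad \rho^{\mathrm{LR}}=\limsup_{T\to\infty}\ \max_{a\in A}\frac1T\sum_{t=1}^Tv_t(a).$$

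The next two definitions are those of [11].

**Definition 2.1.** Rule $p$ is a *better-reply rule* for recall $m$ if, whenever $\max_aV_t(a)>0$, it gives probability zero to every action $a$ with $V_t(a)\le0$.

**Definition 2.2.** Rule $p$ is *$\varepsilon$-universally consistent* if, for every $q$ and every initial history, $\Pr[\rho_t<\varepsilon]>1-\varepsilon$ for all large $t$. A family $(p^1,p^2,\dots)$, with one rule for each length of recall, is *asymptotically universally consistent* if for every $\varepsilon>0$ the rule $p^m$ is $\varepsilon$-universally consistent for all large $m$.

A rule is *stationary with $m$-recall* if, for $t\ge m$, $p_{t+1}$ is a fixed function of the last $m$ periods. Our positive result uses such a rule. Our negative results assume only Definition 2.1, so Agent may use the date and the entire history to select among better replies.

## 3. Prior results.

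The following theorems are stated for comparison and are not used in the proofs. Let $\Gamma$ be the game in Table 1.

**Table 1.** Agent's payoffs in $\Gamma$.

| | L | M | R |
|---|---|---|---|
| U | 1 | 0 | 1 |
| D | 0 | 1 | 1 |

**Theorem 3.1 (Zapechelnyuk [11]).** *In $\Gamma$, no family of better-reply rules is asymptotically universally consistent.*

The bound given there is $\Pr[\rho_t\ge1/32]\ge1/32$, for $m=10,14,18,\dots$ and a suitable initial history. It extends to all initial histories if Agent mixes fully whenever he has no regrets.

A rule is *mean-based* if, for some $\gamma_m\to0$, it gives probability less than $\gamma_m$ to any action whose total payoff in the window trails that of another action by more than $\gamma_m m$.

**Theorem 3.2 (Schneider and Vodrahalli [10]).** *Consider a mean-based rule with two actions that depends on the date and the last $m$ payoff vectors. Over long horizons, some sequence of payoff vectors in $[0,1]^2$ gives it expected regret at least $1/18-o(1)$ per period.*

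Better-reply rules are described in [10] as a narrower class than mean-based rules. Under Definition 2.1 there is no such inclusion. If two actions have positive regret, Agent may play either of them, however far one trails the other.

## 4. Bounded recall in an arbitrary game.

Call an action *weakly dominant* if it is a best reply to every state. Such an action always maximizes $V_t$. Playing it constantly is therefore a better-reply rule, and it gives $\rho_t=0$ for $t\ge t_0+m$. No other game escapes the conclusion of Theorem 3.1.

**Theorem 4.1.** *Suppose that Agent has no weakly dominant action. Then there is $\delta>0$ with the following property. For every large $m$ and every initial history, Nature has a rule, independent of Agent's actions, against which every better-reply rule satisfies*

$$\liminf_{T\to\infty}\frac1T\,\bigl|\{t\le T:\rho_t\ge\delta\}\bigr|\ge\delta\quad\text{almost surely.}\tag{1}$$

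*Consequently, an asymptotically universally consistent family of better-reply rules exists if and only if Agent has a weakly dominant action.*

**Proof.** Let $\Omega_0$ be a minimal set of states with no common best reply. It has at least two elements. Fix $\omega^*\in\Omega_0$, and put $\Omega_1=\Omega_0\setminus\{\omega^*\}$ and $d=|\Omega_1|$. The set $A_1$ of common best replies to $\Omega_1$ is nonempty.

Let $a^*$ maximize $u(\cdot,\omega^*)$ over $A_1$, and let $b^*$ maximize it over $A$. Let $\kappa\le1$ be the smallest positive number of the form $u(a,\omega)-u(b,\omega)$. Then

$$u(a^*,\omega)\ge u(a,\omega)\quad(a\in A_1,\ \omega\in\Omega_0),\qquad u(b^*,\omega^*)\ge u(a^*,\omega^*)+\kappa.\tag{2}$$

Put $k=\lfloor\kappa m/(8d)\rfloor$, and take $m$ so large that $k\ge\kappa m/(16d)$. Nature plays rounds of $2m$ periods, each with three stages.

I. For $m$ periods it cycles through $\Omega_1$.

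II. For $k$ periods it draws independent states, giving probability $\kappa/(8d)$ to each state in $\Omega_1$ and the remaining probability to $\omega^*$.

III. For $m-k$ periods it plays $\omega^*$.

Let $t_1$ be the last period of stage I and $t_2=t_1+m$. We claim that, for large $m$,

$$\Pr\Bigl[\max\{\rho_{t_1},\rho_{t_2}\}\ge\frac{\kappa k}{2m}\Bigm|h_{t_1}\Bigr]\ge\frac{\kappa}{16d}.\tag{3}$$

This is immediate if $V_{t_1}(a^*)\ge k$, so suppose otherwise. Every $b\notin A_1$ then has $V_{t_1}(b)\le k-\kappa\lfloor m/d\rfloor\le1-7k$. Since $V_t(b)$ moves by at most 2 per period, it stays negative throughout stage II.

Let $\sigma$ be the first period of stage II in which Agent plays outside $A_1$. Let $E$ be the event that either $\sigma$ does not exist or $v_\sigma(a^*)>0$. Every action outside $A_1$ is worse than $a^*$ in some state of $\Omega_1$, and the current state is independent of the current action. Hence $\Pr[E\mid h_{t_1}]\ge\kappa/(8d)$.

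Suppose that $E$ occurs and $\sigma$ exists. In all earlier periods of the round $v_t(a^*)\ge0$, so $V_\sigma(a^*)>0$. By (2) and induction, $V_t(a^*)$ remains positive and Agent plays in $A_1$ for the rest of stage II. Thus on $E$ we have $v_t(a^*)\ge0$ throughout stage II, and $v_t(b^*)\ge\kappa$ in those of its periods in which $\omega_t=\omega^*$.

With probability tending to one as $m\to\infty$, at most $\kappa k/4$ states in stage II differ from $\omega^*$. In stage III, $v_t(b^*)\ge0$. When this event and $E$ both occur,

$$V_{t_2}(b^*)\ge\tfrac34k\kappa-\tfrac14\kappa k=\tfrac12\kappa k.$$

This proves (3).

Put $\delta_0=\kappa^2/(64d)$, so that $\kappa k/(2m)\ge2\delta_0$. For $t\ge m$, $\rho_t$ moves by at most $2/m$ per period. So each round after the first in which the event in (3) occurs has at least $\delta_0m/2$ periods with $\rho_t\ge\delta_0$. The strong law for bounded martingale differences gives (1) with $\delta=\kappa\delta_0/(64d)$.

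Finally, (1) and Fatou's lemma imply $\limsup_t\Pr[\rho_t\ge\delta]\ge\delta$. This excludes $\varepsilon$-universal consistency for $\varepsilon<\delta$. □

## 5. A sharp negative result.

Let $\Gamma_n$ be the game with $n$ actions, $\Omega=\{0,1\}^A$, and $u(a,\omega)=\omega(a)$. In this game Nature assigns a payoff of 0 or 1 to each action.

**Theorem 5.1.** *Let $n\ge10$, $m\ge20$, and $\eta=2/(n-2)+13/m$. For every initial history in $\Gamma_n$, Nature has rules $q$ and $q'$ such that the following hold almost surely for every better-reply rule.*

(i) *Under $q$, $\rho_t\ge\frac12-\eta$ for all large $t$ in a fixed arithmetic progression.*

(ii) *Under $q$, $\liminf_T\frac1T\sum_{t\le T}\rho_t\ge1-\frac1{\sqrt2}-\eta$.*

(iii) *Under $q'$, $\rho_t\ge\frac14-\eta$ for all large $t$.*

The following function governs both this theorem and its converse. For a sequence $x=(x_1,x_2,\dots)$ in $[0,1]$ and integers $m\le r\le s\le r+m$, define

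$$f_x(r,s)=\min\Bigl\{\sum_{i\in(r,s]}(1-x_i),\ \sum_{i\in(s-m,r]}x_i\Bigr\},\qquad F_r(x)=\max_{r\le s\le r+m}f_x(r,s).\tag{4}$$

Think of $x$ as Agent's payoffs. The first sum is the most that an action can gain on Agent during $(r,s]$. The second is the most that it can lose to him during $(s-m,r]$. If the action is not a better reply at $s$, the gain cannot exceed the loss. By period $r+m$, however, the loss has left the window.

**Lemma 5.1.** *Let $n\ge10$ and $m\ge20$, and let $x$ be a sequence of zeros and ones. For every initial history in $\Gamma_n$, Nature has a rule such that, for every better-reply rule, almost surely*

$$m\rho_t\ge F_{t-m}(x)-\frac{2m}{n-2}-11\quad\text{for all large }t.$$

See §A.1 for the proof.

**Proof of Theorem 5.1.** For $q'$, apply Lemma 5.1 to the alternating sequence. Taking $s=r+\lfloor m/2\rfloor$ gives $F_r(x)\ge\lfloor m/4\rfloor$ for all $r$, which proves (iii).

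For $q$, let $x$ consist of alternating runs of $\ell=\lceil m/\sqrt2\rceil$ ones and $\ell$ zeros. Let $r_0\ge2m$ be the last period of a run of ones. For $0\le z\le\ell$, put $i=\min\{\ell-z,\lfloor(m-z)/2\rfloor\}$. If $r=r_0+z$, take $s=r+i$. If $r=r_0-z$, take $s=r+m-i$. In both cases $(r,s]$ contains at least $i$ zeros and $(s-m,r]$ contains at least $i$ ones. Therefore

$$F_{r_0\pm z}(x)\ge g(z)-\tfrac12,\qquad g(z):=\min\{\ell-z,\ (m-z)/2\}.$$

The case $z=0$ proves (i). Since $g$ is 1-Lipschitz, the average of $F_r(x)$ over a cycle of length $2\ell$ is at least

$$\frac1\ell\int_0^\ell g(z)\,dz-1=m-\frac\ell2-\frac{m^2}{4\ell}-1\ge\Bigl(1-\frac1{\sqrt2}\Bigr)m-\frac32.$$

This proves (ii). □

For the criterion of Definition 2.2, two actions are enough to reach $1/2$.

**Proposition 5.1.** *In $\Gamma$, for $m\ge2$, no better-reply rule is $\varepsilon$-universally consistent with $\varepsilon\le\lfloor m/2\rfloor/m$.*

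**Proof.** Let $k=\lfloor m/2\rfloor$. Nature plays rounds of length $2m+k+1$. A round opens with $m$ periods of R. In the next period, $\tau$, Nature chooses L or M by a fair coin. If Agent earns 1, Nature finishes the round with R.

With probability $1/2$ Agent earns 0. By symmetry, suppose that the play was (D, L). Nature then plays L for $k$ periods, M for $k$ periods, and R for $m-k$ periods. By induction, $V_t(\mathrm U)=1$ and $V_t(\mathrm D)\le0$ for $\tau\le t<\tau+2k$, so Agent plays U throughout $(\tau,\tau+2k]$. Hence $V_{\tau+k+m}(\mathrm D)=k$. Thus $\Pr[\rho_t\ge k/m]\ge1/2$ at the end of every round. □

## 6. A rule that attains the bounds.

Consider any game with $n$ actions, and put

$$\beta=\sqrt{\frac{\ln m}{nm}},\qquad\mu=2\beta^2.$$

For an action $a$ and a payoff $c\in[0,1]$, define $\Phi_{a,c}\colon\Delta(A)\to\Delta(A)$ by

$$\Phi_{a,c}(w)(b)=\frac{w(b)+\mu+\beta c\,\mathbf 1\{b=a\}}{1+n\mu+\beta c}.$$

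This map reinforces the action played in proportion to its payoff. To obtain $w_t$, start from the uniform distribution and apply $\Phi_{a_i,c_i}$ for the last $\min\{t,m\}$ periods, in chronological order. Let $B_t=\{a:V_t(a)>0\}$ if this set is nonempty, and let $B_t=A$ otherwise. Agent plays

$$p_{t+1}(a)=\frac{w_t(a)\,\mathbf 1\{a\in B_t\}}{\sum_{b\in B_t}w_t(b)}.\tag{5}$$

This is a better-reply rule, and it is stationary with $m$-recall.

**Theorem 6.1.** *Let $m$ be sufficiently large in terms of $n$, and put $\varepsilon_m=9\sqrt{n\ln m/m}$. For every rule of Nature and every initial history $h_{t_0}$, rule (5) satisfies:*

(i) *$\Pr[\rho_t>\frac12+\varepsilon_m]\le m^{-2}$ for all $t\ge t_0+2m$;*

(ii) *$\limsup_T\frac1T\sum_{t\le T}\rho_t\le1-\frac1{\sqrt2}+\varepsilon_m$ almost surely;*

(iii) *$\liminf_t\rho_t\le\frac14+\varepsilon_m$ almost surely;*

(iv) *$\rho^{\mathrm{LR}}\le\varepsilon_m$ almost surely.*

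Parts (i)–(iii) show that the constants in Theorem 5.1 are optimal. By (i) and Proposition 5.1, the infimum of the $\varepsilon$ for which $\Gamma$ has an $\varepsilon$-universally consistent better-reply rule tends to $1/2$ as $m\to\infty$.

The proof rests on two lemmas. The first says that an action gains little on Agent while it remains a better reply. Put $K=8\sqrt{nm\ln m}$. Call a period $t\ge t_0+m$ *bad* if there are $b\in A$ and $s\in\{t-m,\dots,t-1\}$ such that

$$V_i(b)>0\ \text{ for all }s\le i<t,\qquad\text{and}\qquad\sum_{i\in(s,t]}v_i(b)>K.\tag{6}$$

Otherwise call it *good*.

**Lemma 6.1.** *Under the assumptions of Theorem 6.1, $\Pr[t\text{ is bad}\mid h_{t-m}]\le m^{-2}$. Almost surely, the bad periods have upper density at most $m^{-2}$.*

The second lemma solves the three extremal problems for (4).

**Lemma 6.2.** *For every sequence $x$ in $[0,1]$:*

(i) *$F_r(x)\le m/2$ for every $r\ge m$;*

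(ii) *$\limsup_T\frac1T\sum_{r=m}^TF_r(x)\le(1-\frac1{\sqrt2})m+1$;*

(iii) *the set of $r$ with $F_r(x)\le(m+\sqrt m)/4$ has lower density at least $1/(2m^{3/2}+1)$.*

These lemmas are proved in §§A.2 and A.3.

**Proof of Theorem 6.1.** Fix an action $b$ and a good period $t\ge t_0+2m$, and put $r=t-m$.

*Case 1.* $V_i(b)>0$ for all $r\le i<t$. Then $V_t(b)\le K$, because $t$ is good.

*Case 2.* There is a last $s\in\{r,\dots,t-1\}$ with $V_s(b)\le0$. Period $s+1$ contributes at most 1, and the periods in $(s+1,t]$ contribute at most $K$. So

$$\sum_{i\in(s,t]}v_i(b)\le K+1.\tag{7}$$

Since $-c_i\le v_i(b)\le1-c_i$, we also have

$$\sum_{i\in(r,s]}v_i(b)\le\sum_{i\in(r,s]}(1-c_i),\qquad
\sum_{i\in(r,s]}v_i(b)=V_s(b)-\sum_{i\in(s-m,r]}v_i(b)\le\sum_{i\in(s-m,r]}c_i.$$

Thus $V_t(b)\le f_c(r,s)+K+1$, where $c$ is the sequence of Agent's realized payoffs.

Combining the cases, at every good $t\ge t_0+2m$,

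$$m\rho_t\le F_{t-m}(c)+K+1.\tag{8}$$

For large $m$ we have $(K+2+\sqrt m)/m+m^{-2}\le\varepsilon_m$. Parts (i) and (ii) now follow from (8), the two lemmas, and $\rho_t\le1$. Also $1/(2m^{3/2}+1)>m^{-2}$ for large $m$. Hence, almost surely, $r+m$ is good for infinitely many of the $r$ in Lemma 6.2(iii). This gives (iii).

For (iv), fix $b$ and partition $(0,T]$ from the right. Let $t$ be the current right endpoint. If $t$ is bad, remove that single period. If $t$ is good, remove $(t-m,t]$ in Case 1 and $(s-m,t]$ in Case 2. Stop when $t<t_0+2m$.

An interval removed at a good period has length at least $m$. The sum of $v_i(b)$ over it is at most $K+1$; in Case 2 this follows from (7) and $V_s(b)\le0$. Consequently

$$\sum_{i=1}^Tv_i(b)\le\frac Tm(K+1)+\bigl|\{t\le T:t\text{ is bad}\}\bigr|+t_0+2m.$$

Divide by $T$ and apply Lemma 6.1. □

The dependence on $m$ in (iv) is optimal up to a factor of order $\sqrt{\ln m}$.

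**Proposition 6.1.** *In $\Gamma$, for every $m\ge2$ and every initial history, Nature has a rule against which every better-reply rule has $\rho^{\mathrm{LR}}\ge1/(40\sqrt m)$ almost surely.*

See §A.4 for the proof.

## 7. Concluding remarks.

1. The three constants measure the cost of the better-reply restriction. If we always take $B_t=A$ in (5), the proof of Lemma 6.1 applies without the first condition in (6). The resulting rule still has $m$-recall, and it satisfies $\Pr[\rho_t>\varepsilon_m]\le m^{-2}$ for $t\ge t_0+m$.

2. Theorems 5.1(iii) and 6.1(iv) can apply to the same play. In every late window, some action then beats Agent by almost $1/4$ per period, yet no action beats him appreciably in the long run. The action that he regrets keeps changing, and its gains are offset by losses that have left the window.

3. The constants $1-1/\sqrt2$ and $1/4$ are exact for the class of all finite games and are approached as the number of actions grows. We have not determined their values for a given game, or whether the logarithm in Theorem 6.1(iv) is necessary.

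## Appendix A.

### A.1. Proof of Lemma 5.1.

Let $j=\lfloor m/4\rfloor$, so that $4j\le m\le5j$. Put $y_t=0$ if $t\equiv0\pmod j$, $y_t=1$ if $t\equiv1\pmod j$, and $y_t=x_t$ otherwise. Any $j$ consecutive terms of $y$ include a zero and a one. In any $m$ consecutive periods, $x$ and $y$ differ at most 10 times, so $F_r(y)\ge F_r(x)-10$.

Call two of the actions *spare*. Call the other $k=n-2$ actions *regular*, and label them by the residues modulo $k$. Put $s_i=\lfloor2mi/k\rfloor$, and assign the *block* $W_i=(s_i-m,s_i]$ to action $i\bmod k$. Successive blocks of one action are separated by exactly $m$ periods. Also $s_{i+1}-s_i\le2m/k+1\le m/2$.

Nature makes a series of *attempts*. An attempt opens with at least $m$ periods in which every action pays 0, ending just before a multiple $\tau$ of $j$. (Clearing the window in this way is also used in [10].) From period $\tau$ on, every action pays $y_t$, with two exceptions.

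(a) On each block $W_i\subset(\tau,\infty)$, the action assigned to it pays the terms $(y_t)_{t\in W_i}$ rearranged so that all zeros come first.

(b) In the *test periods* $\tau$, $\tau+4j$, $\tau+8j$, where $y_t=0$, a fresh fair coin selects one spare action, which pays 1.

If Agent plays the selected spare action in a test period, the attempt *fails* and Nature starts another. Otherwise the attempt continues forever. Given the past, each test causes failure with probability at most $1/2$. So each attempt continues forever with conditional probability at least $1/8$, and almost surely one does. Consider that attempt.

**Fact 1.** *Let $t\ge\tau+2m$ and $r=t-m$, and suppose that Agent's payoffs agree with $y$ in periods $\tau,\dots,t$. If $r\le s_i\le r+m$ and $a$ is assigned to $W_i$, then $V_t(a)=f_y(r,s_i)$.*

**Proof.** The block $W_i$ lies in $(\tau,\infty)$. The window $(r,t]$ meets it in $(r,s_i]$ and meets no other block of $a$. Outside its blocks, $a$ earns the same as Agent. If $z=\sum_{l\in W_i}y_l$, then $a$ earns $\min\{s_i-r,z\}$ during $(r,s_i]$. Subtracting $\sum_{l\in(r,s_i]}y_l$ gives $f_y(r,s_i)$. □

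**Fact 2.** *For all $t\ge\tau$, $c_t=y_t$.*

**Proof.** This holds at $\tau$, since the first test does not cause failure. Suppose that it holds through $t$.

First, some action has positive regret at $t$. If $t<\tau+2m$, the window contains a test period. The spare action selected there has one-period regret 1 in that period and nonnegative one-period regret in the rest of the window. If $t\ge\tau+2m$, put $r=t-m$ and choose $s_i\in[r+j,r+m-j]$. Such a point exists because this interval has length at least $m/2$. Then $(r,s_i]$ contains a zero of $y$ and $(s_i-m,r]$ contains a one. Fact 1 gives an action with $V_t(a)\ge1$.

Second, suppose that $t+1$ lies in a block $W_i\subset(\tau,\infty)$ assigned to $a$. The window $(t-m,t]$ meets $W_i$ in a possibly empty initial segment and meets no other block of $a$. Putting the zeros first cannot increase an initial sum, so $V_t(a)\le0$. Hence Agent does not play $a$ at $t+1$.

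Thus Agent plays no action covered by (a). Since the attempt does not fail, he plays no action covered by (b). Therefore $c_{t+1}=y_{t+1}$. □

Now let $t\ge\tau+2m$ and $r=t-m$. The function $f_y(r,\cdot)$ is 1-Lipschitz, and every point of $[r,r+m]$ is within $2m/k+1$ of some $s_i$ in that interval. By Facts 1 and 2,

$$m\rho_t\ge F_r(y)-2m/k-1\ge F_r(x)-2m/k-11.\qquad\square$$

### A.2. Proof of Lemma 6.1.

Take $m$ so large that

$$n\le m,\qquad n\mu\le1,\qquad\mu+1/m\le\beta\le1,\qquad\mu/3\ge m^{-2}.$$

Define $\hat w_t$ in the same way as $w_t$, but using all periods $1,\dots,t$. Then $\hat w_{t+1}=\Phi_{a_{t+1},c_{t+1}}(\hat w_t)$, and every coordinate of $\hat w_t$ lies in $[m^{-2},1]$. Each map $\Phi_{a,c}$ multiplies differences by a factor of at most $(1+n\mu)^{-1}$. Hence

$$|w_t(b)-\hat w_t(b)|\le(1+n\mu)^{-m}\le e^{-mn\mu/2}=1/m.\tag{A.1}$$

**Fact 3.** *If $t\ge t_0$ and $b\in B_t$, then*

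$$\mathbb E\Bigl[\frac{\hat w_t(b)}{\hat w_{t+1}(b)}\,e^{\beta v_{t+1}(b)}\Bigm|h_t\Bigr]\le e^{n\mu}.$$

**Proof.** Condition also on $\omega_{t+1}$. Write $w=\hat w_t(b)$, $y=w+\mu$, $g=u(b,\omega_{t+1})$, $\pi=p_{t+1}(b)$, and $X=\mathbf 1\{a_{t+1}=b\}$. By (5) and (A.1), $\pi\ge w-1/m\ge y-\beta$. Moreover,

$$\frac{\hat w_t(b)}{\hat w_{t+1}(b)}\,e^{\beta v_{t+1}(b)}
=\frac{w(1+n\mu+\beta c_{t+1})}{y+\beta gX}\,e^{\beta(g-c_{t+1})}
\le e^{n\mu+\beta g}\frac{w}{y+\beta gX}.$$

The expectation of the last fraction is

$$\frac wy\Bigl(1-\beta g+\beta g\,\frac{y+\beta g-\pi}{y+\beta g}\Bigr)
\le\Bigl(1-\frac\mu y\Bigr)\Bigl(1-\beta g+\frac{2\beta^2}y\Bigr)\le e^{-\beta g}.$$

The last step applies $1+z\le e^z$ to both nonnegative factors and uses $\mu=2\beta^2$. □

Fix $b$ and $s\ge t_0$. By Fact 3,

$$Y_t=\mathbf 1\{V_i(b)>0\text{ for }s\le i<t\}\ \frac{\hat w_s(b)}{\hat w_t(b)}\ \exp\Bigl(\beta\sum_{i\in(s,t]}v_i(b)-n\mu(t-s)\Bigr),\qquad t\ge s,$$

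is a nonnegative supermartingale with $Y_s=1$. We have $\beta K=8\ln m$ and $n\mu m=2\ln m$. So if $t-s\le m$ and (6) holds, then $Y_t\ge m^{-2}m^8m^{-2}=m^4$. By Markov's inequality, this has probability at most $m^{-4}$ given $h_s$. Summing over the $nm\le m^2$ pairs $(b,s)$ proves the first assertion.

Whether $t$ is bad is determined by $h_t$. The second assertion therefore follows from the strong law for bounded martingale differences, applied to each residue class modulo $m$. □

### A.3. Proof of Lemma 6.2.

Extend $x$ to positive real times by $x(\sigma)=x_{\lceil\sigma\rceil}$. Put $C(t)=\int_0^tx(\sigma)\,d\sigma$ and $N(t)=t-C(t)$. Then

$$f_x(r,s)=\min\{N(s)-N(r),\ C(r)-C(s-m)\}.\tag{A.2}$$

*Part (i).* The two terms in (A.2) sum to at most $m$.

*Part (iii).* Fix an integer $r_0\ge m+m^{3/2}$ and let $Q(t)=(t-r_0)^2/m^{3/2}$. Let $r$ minimize $C+Q$ over the nonnegative integers. Since $C$ is 1-Lipschitz, $Q(r)\le|r-r_0|$. Hence $|r-r_0|\le m^{3/2}$, and in particular $r\ge m$.

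For an integer $s\in[r,r+m]$ put $\theta=(s-r)/m$, so that $r=(1-\theta)s+\theta(s-m)$. Bound the minimum in (A.2) by the average with weights $1-\theta$ and $\theta$, and use the choice of $r$:

$$\begin{aligned}
f_x(r,s)&\le\theta(1-\theta)m+C(r)-(1-\theta)C(s)-\theta C(s-m)\\
&\le\theta(1-\theta)m+(1-\theta)Q(s)+\theta Q(s-m)-Q(r)\\
&=\theta(1-\theta)(m+\sqrt m).
\end{aligned}$$

So every large integer is within $m^{3/2}$ of some $r$ with $F_r(x)\le(m+\sqrt m)/4$. This proves (iii).

*Part (ii).* For real $r\ge m$, let $F(r)$ be the maximum of (A.2) over real $s\in[r,r+m]$. For fixed $s-r$, both terms in (A.2) are 1-Lipschitz in $r$, and hence so is $F$. Thus $F_r(x)\le1+\int_r^{r+1}F$ for integers $r$.

**Fact 4.** *For every $T\ge m$,*

$$\int_m^TF(r)\,dr\le\int_0^T\!\!\int_0^mx(\sigma)\bigl(1-x(\sigma+h)\bigr)\,dh\,d\sigma.$$

**Proof.** The left side is the area of $G=\{(r,z):m<r<T,\ 0<z<F(r)\}$. The map

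$$(r,z)\mapsto(N(r)+z,\ C(r)-z)$$

is injective and preserves area, because it is the composition of $(r,z)\mapsto(r,z+N(r))$ and $(r,y)\mapsto(y,r-y)$.

Let $(r,z)\in G$. For some $s\in[r,r+m]$ we have $N(r)+z<N(s)$ and $C(r)-z>C(s-m)$. By continuity, the image of $(r,z)$ equals $(N(\tau),C(\sigma))$ for some $s-m<\sigma<r<\tau<s$.

So the image of $G$ is contained in the image of $\{(\sigma,\tau):0<\sigma<T,\ 0<\tau-\sigma<m\}$ under $(\sigma,\tau)\mapsto(N(\tau),C(\sigma))$. This last map is piecewise affine, and its Jacobian has absolute value $x(\sigma)(1-x(\tau))$. Integrating the Jacobian bounds the area. □

The next inequality is a form of the two-color case of the theorem of Antoniuk and Reiher [1] on monochromatic pairs at small distance. We give a direct proof of the form needed here.

**Fact 5.** *Let $x\colon\mathbb R\to[0,1]$ be piecewise constant with period $P$, and let*

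$$\gamma(h)=\frac1P\int_0^Px(\sigma)\bigl(1-x(\sigma+h)\bigr)\,d\sigma.$$

*Then $\int_0^m\gamma(h)\,dh\le(1-1/\sqrt2)\,m$ for every real $m>0$.*

**Proof.** Put $S=3+2\sqrt2$, so that $S^2-6S+1=0$. After rescaling time, we may assume that $m=S+1$. The claim then reads $\int_0^{S+1}\gamma\le2$.

The function $\gamma$ is continuous and even. It is subadditive, because for $a,b,c\in[0,1]$,

$$a(1-b)+b(1-c)-a(1-c)=b(1-a)(1-c)+(1-b)ac\ge0.$$

For an interval $I$ of length $\lambda$, we have $\int_Ix\cdot\int_I(1-x)\le\lambda^2/4$. Averaging over translates of $I$ gives $2\int_0^\lambda(\lambda-h)\gamma(h)\,dh\le\lambda^2/4$. Take $\lambda=2S-2$, for which $\lambda^2/8=2S$. It is then enough to show that

$$J:=S\int_0^{S+1}\gamma(h)\,dh-\int_0^\lambda(\lambda-h)\gamma(h)\,dh\le0.$$

Rearranging,

$$J=\int_0^{S-1}(h-S+2)\gamma(h)\,dh+\int_{S-1}^{S+1}(h-S+2)\gamma(h)\,dh-\int_{S+1}^\lambda(\lambda-h)\gamma(h)\,dh.$$

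In these three integrals substitute, respectively,

$$h=S-s,\qquad h=h_1(s):=S-2+\frac{s+s^{-1}}2,\qquad h=h_2(s):=\lambda-\frac{s-s^{-1}}2,$$

with $1\le s\le S$. This gives

$$J=\int_1^S\Bigl[(2-s)\gamma(S-s)+\frac{s-s^{-3}}4\bigl(\gamma(h_1(s))-\gamma(h_2(s))\bigr)\Bigr]ds.$$

Since $h_2(s)-h_1(s)=S-s$, evenness and subadditivity give $\gamma(h_1(s))-\gamma(h_2(s))\le\gamma(S-s)$. Writing $\ell=S-1$, we obtain

$$J\le\int_0^\ell\nu(h)\gamma(h)\,dh,\qquad\text{where }\nu(S-s)=2-\tfrac34s-\tfrac14s^{-3}.$$

The function $\nu$ is nondecreasing on $[0,\ell]$. Also $\nu(S-s)=\psi''(s)$ for

$$\psi(s)=-\frac{(s-1)^2(s^2-6s+1)}{8s}.$$

Since $\psi(1)=\psi'(1)=\psi(S)=0$, we have $\int_0^\ell h\nu(h)\,dh=\int_1^S(S-s)\psi''(s)\,ds=0$.

Let $H(h)=\int_0^h\gamma$. Integrating $\gamma(h)\le\gamma(z)+\gamma(h-z)$ over $0\le z\le h$ gives $hH'(h)\le2H(h)$. So $H(h)/h^2$ is nonincreasing, and $H(h)\ge H(\ell)h^2/\ell^2$ on $[0,\ell]$. Integrating by parts twice and using $\nu'\ge0$,

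$$\int_0^\ell\nu\gamma=\nu(\ell)H(\ell)-\int_0^\ell\nu'H
\le\frac{H(\ell)}{\ell^2}\Bigl(\nu(\ell)\ell^2-\int_0^\ell h^2\nu'(h)\,dh\Bigr)
=\frac{2H(\ell)}{\ell^2}\int_0^\ell h\nu(h)\,dh=0.\qquad\square$$

To finish (ii), extend the restriction of $x$ to $(0,T+m]$ periodically. Facts 4 and 5 give

$$\int_m^TF(r)\,dr\le(T+m)\Bigl(1-\frac1{\sqrt2}\Bigr)m.$$

Divide by $T$ and let $T\to\infty$. □

### A.4. Proof of Proposition 6.1.

Nature plays rounds of $2m$ periods. It plays R for $m$ periods and then chooses L or M by a fair coin. If Agent earns 1 in that period, Nature finishes the round with R.

Otherwise $(V_t(\mathrm U),V_t(\mathrm D))$ is now $(1,0)$ or $(0,1)$, and Nature plays the remaining $m-1$ periods as follows. If both coordinates are positive, it chooses L or M by a fair coin. If only one is positive, it chooses the state in which the corresponding action pays 0.

During these periods only R-periods leave the window, and only the coordinate of the action not played changes. If both coordinates are positive, one of them moves by a fair sign. If one is zero, Agent must play the other action, and the zero coordinate rises to 1. Hence both coordinates stay nonnegative, and their sum stays at least 1.

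Draw an unused fair sign in each period in which Agent's action is forced. Then each increment of the sum is at least that period's sign. The final sum is therefore at least $1+[X]^+$, where $X$ is a sum of $m-1$ independent fair signs. By Hölder's inequality,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{(m-1)/3}.$$

Let $Z$ be the total of $v_t(\mathrm U)+v_t(\mathrm D)$ over the round. Conditionally on the history before the round,

$$\mathbb EZ\ge-\tfrac12+\tfrac12\bigl(1+\mathbb E[X]^+\bigr)=\tfrac14\mathbb E|X|\ge\sqrt m/10.$$

By the strong law for bounded martingale differences, the time average of $v_t(\mathrm U)+v_t(\mathrm D)$ has lower limit at least $1/(20\sqrt m)$ almost surely. The larger of the two averages is at least half of their sum. □
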